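# Effective sample size for the slope in upper expectation regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In upper expectation regression, each error is drawn from one of $L$ unknown distributions, chosen by an unobserved factor that is independent of the covariates. We ask how much information about the slope of a linear model is guaranteed when these distributions have arbitrary means and shapes, and variances at most $\sigma^2$. The answer is given by an explicit function $D(p)$ of their probabilities, read off a least concave majorant. For every $L$ and $p$, the least Fisher information of the error lies between $D(p)/(24\sigma^2)$ and $6D(p)/\sigma^2$. It is asymptotic to $D(p)/(3\sigma^2)$ when a Lyapunov-type ratio tends to zero. In the large-sample minimax sense, $N$ independent observations are therefore worth order $N/L$ ordinary observations when the probabilities are equal. Under the least favorable probabilities they are worth only $(\pi^2/3+o(1))N/L^2$ as $L\to\infty$. If only the pooled variance is bounded, $\pi^2/3$ becomes $9/4$. The case of two equally likely distributions is solved exactly.

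*Running head:* Effective sample size.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of a pair satisfying

$$Y=\beta^TX+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$ has covariance matrix $\Sigma$ and is independent of $\varepsilon$. Lin, Dong, Song and Zhu (2014) studied this model under *distribution uncertainty*. An unobserved factor takes the value $t\in\{1,\dots,L\}$ with probability $p_t$, and the error is then drawn from an unknown law $F_t$ with mean $\mu_t$ and finite variance. We call the $F_t$ *scenarios*. The upper expectation of the error is $\overline\mu=\max_t\mu_t$.

Their estimator tries to retain only the $n_*$ observations from the scenario with the largest second moment $\sigma_*^2$ about $\overline\mu$. Their Theorem 3.1 states the asymptotic covariance $\sigma_*^2\Sigma^{-1}/n_*$ for the slope. They attribute both the larger variance and the drop from $N$ to $n_*$ to distribution uncertainty. This raises two questions.

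1) *Dependence on the means.* The factor $\sigma_*^2$ is unbounded as the means move apart. What is the best guarantee that does not depend on the means?

2) *Amount of available data.* Is the sample always worth as much as the observations from a typical scenario? If not, what function of $p=(p_1,\dots,p_L)$ replaces $n_*/N$?

Both questions lead to minimizing the Fisher information of $\sum_tp_tF_t$. Such minimizations are classical in robust statistics (Huber 1974, 1981), but the present class of laws is not convex, because the means are free. For one scenario of variance at most $\sigma^2$, the answer is the Cramér–Rao bound $1/\sigma^2$. For several, the inequality of Stam (1959) and the usual entropy bound for a mixture give the lower bound

$$\sigma^{-2}\prod_tp_t^{2p_t}\ \ge\ (L\sigma)^{-2}. \tag{1.2}$$

The closest recent work is Barletta and Dytso (2026). They bound the information of normal location mixtures, including multivariate ones, through the Rényi entropy of order two of $p$. In regression where only a fraction $\alpha$ of the errors is controlled, the effective sample size has order $N\alpha^2$ (d'Orsi, Novikov and Steurer 2021). Other estimators for regression under mean and variance uncertainty were proposed by Yang and Yao (2021) and Li and Yang (2026). To our knowledge, the least information has not been determined as a function of $p$, even in order.

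Under a common variance bound, we determine it within absolute constants for every $p$. We also find the exact constant when an explicit ratio $\rho(p)$ is small. The answer is not governed by entropy. Among vectors whose Rényi entropies all equal $\log L+O(1)$, it ranges from order $L^{-2}$ to order $L^{-1}$. For equal probabilities it improves (1.2) by a factor of order $L$, and it shows that $N/L$ is the right order for the effective sample size. Additional scenarios of vanishing total probability can lower that order by an unbounded factor.

Section 2 defines the least information and relates it to the minimax risk. Section 3 gives the main theorem and the shape of the least favorable errors. Section 4 treats unequal variance bounds, least favorable probabilities and a bound on the pooled variance. Section 5 contains examples, and the proofs are in the Appendix.

## 2 Definition of the least information and motivation

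### 2.1 Definition of the least information

We use two conditions.

- *C1.* The error is independent of $X$. The law of $X$ is fixed, $E\|X\|^3<\infty$, and $\Sigma$ is positive definite.
- *C2.* The error law is $F=\sum_{t=1}^Lp_tF_t$ with $\operatorname{Var}(F_t)\le\sigma_t^2$, for given probabilities $p_t>0$ and given bounds $\sigma_t>0$.

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $I(F)=\infty$ otherwise.

**Definition 2.1.** The *least information* is $\mathcal I(p)=\inf\{I(F):F\text{ satisfies C2}\}$.

To give this a statistical meaning, put

$$R_N(B,M)=\inf_{\widehat\beta}\ \sup\ E\min\{N(\widehat\beta-\beta)^T\Sigma(\widehat\beta-\beta),\,M\}.$$

The supremum is over $\beta\in\mathbb R^d$ and over scenarios satisfying C2 with $|\mu_t|\le B$. The asymptotic minimax risk is

$$\mathcal R(p)=\sup_{B,M}\ \limsup_{N\to\infty}R_N(B,M).$$

As in Lin et al. (2014), the class stays fixed while $N\to\infty$. Limits in $L$ are always taken afterwards.

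**Lemma 2.1.** *Under C1 and C2, $\mathcal R(p)=d/\mathcal I(p)$.*

This lemma combines classical ideas: the local asymptotic minimax theorem, Huber's variational formula and adaptive estimation (Bickel 1982). A proof is included for completeness.

When all $\sigma_t$ equal $\sigma$, we call $N\sigma^2\mathcal I(p)$ the *effective sample size*. It is the number of observations with $N(0,\sigma^2)$ errors that would give the same asymptotic risk.

We treat only the slope, because C1 and C2 do not identify $\overline\mu$. For instance, a uniform law is an equal mixture of two copies of itself and also of its two halves.

### 2.2 Motivation for the formula

If $q(u)=f(F^{-1}(u))$ is the density quantile function, then

$$I(F)=\int_0^1q'(u)^2\,du,\qquad q(0)=q(1)=0. \tag{2.1}$$

The following heuristic suggests what to prove. The proofs do not rely on it.

*Example.* Place $L$ equally likely uniform scenarios of variance $\sigma^2$ side by side. The density is flat, so all the information is at its two edges. Smoothing the two outer scenarios leaves information of order $1/(L\sigma^2)$. If rarer scenarios are present, they can form a long ramp at each edge, and the information falls further. $\Box$

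In general, scenario $t$ occupies a length $p_t$ of the $u$-axis and forces $q$ up to the height $p_t/(\sqrt{12}\,\sigma)$. It should be cheapest to put the rare scenarios near the two ends. The function that minimizes (2.1) above an obstacle is the least concave majorant of that obstacle.

The difficulty is that scenarios may overlap and have long tails. Each scenario in the center can send some mass to the edges, and the number of scenarios is unrestricted. We use Hardy's inequality to bound this mass in terms of the Fisher information itself.

## 3 Methodology and theoretical properties

### 3.1 The effective sample size

Suppose that $\sigma_t=\sigma$ for all $t$. Order the probabilities as $p_1\le\dots\le p_L$, and write $P_t=p_1+\dots+p_t$ and $p_0=P_0=0$.

Let $C$ be the least concave majorant on $[0,1]$ of the points $(P_t,p_t)$, $0\le t\le L$. Let $c_t$ be its slope on $(P_{t-1},P_t)$, so that $1=c_1\ge\dots\ge c_L\ge0$. Define

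$$D(p)=\sum_{t=1}^Lp_tc_t^2,\qquad \rho(p)=\frac{\sum_tp_tc_t^3}{\sum_tp_tc_t^2}\in(0,1]. \tag{3.1}$$

**Theorem 3.1.** *Suppose C2 holds with $\sigma_t=\sigma$ for all $t$. Then, for every $L$ and $p$,*

$$\frac{D(p)}{24}\le\sigma^2\mathcal I(p)\le6D(p) \tag{3.2}$$

*and*

$$1-\sqrt{7\rho(p)}\ \le\ \frac{3\sigma^2\mathcal I(p)}{D(p)}\ \le\ 1+17\rho(p). \tag{3.3}$$

*If C1 also holds, then $d\sigma^2/\{6D(p)\}\le\mathcal R(p)\le24d\sigma^2/D(p)$. Moreover, $\mathcal R(p)\sim3d\sigma^2/D(p)$ along any sequence with $\rho(p)\to0$.*

This answers both questions of Section 1. The factor $\sigma_*^2/n_*$ can be replaced by one of order $\sigma^2/\{ND(p)\}$, which does not involve the means. No guarantee that is free of the means has a smaller order.

Since $\sum_tp_tc_t=p_L$, we have

$$\max(p_1,p_L^2)\le D(p)\le p_L.$$

Thus, up to a constant, the whole sample is worth no more in the worst case than its largest scenario. The term $p_L^2$ corresponds to the rate $N\alpha^2$ mentioned in Section 1.

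We do not claim that the constants in (3.2) are optimal. However, some condition is needed for the constant $1/3$ in (3.3), since $\sigma^2\mathcal I=D=1$ when $L=1$.

### 3.2 Shape of the least favorable errors

**Theorem 3.2.** *Let $F=\sum_tp_tF_t$ have finite variance and $I(F)<\infty$. Then there are laws $\widetilde F_t$ with $\operatorname{Var}(\widetilde F_t)\le\operatorname{Var}(F_t)$ such that $\widetilde F=\sum_tp_t\widetilde F_t$ has a log-concave density and $I(\widetilde F)\le I(F)$.*

The law $\widetilde F$ is the log-concave projection of Feng, Kao, Xu and Samworth (2024), defined through the least concave majorant of the density quantile function. What we use is that this projection is realized by a contraction, so it respects all the variance bounds at once.

Lin et al. (2014) read a multimodal histogram as a possible sign of distribution uncertainty. By Theorem 3.2, the errors that are hardest for the slope can be taken to be unimodal.

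### 3.3 A summary of the computation

*Step 1.* Sort the probabilities in increasing order and form the numbers $1-p_{t-1}/p_t$.

*Step 2.* Compute their nonincreasing isotonic regression with weights $p_t$, by pooling adjacent violators. The fitted values are the $c_t$.

*Step 3.* Evaluate (3.1).

## 4 Extension and discussion

We first allow unequal variance bounds. Put $\overline\sigma=\max_t\sigma_t$ and $\nu=\overline\sigma/\min_t\sigma_t$. Order the scenarios so that $r_t=p_t/\sigma_t$ is nondecreasing, and set $r_0=0$. Now let $C$ be the least concave majorant of the points $(P_t,r_t)$, with slopes $c_t$, and put

$$D=\sum_tp_tc_t^2,\qquad \rho=\overline\sigma\sum_tp_tc_t^3\big/D. \tag{4.1}$$

**Theorem 4.1.** *Under C2, with the notation (4.1),*

$$\frac{D}{24\nu}\le\mathcal I(p)\le41\nu^4D,\qquad 1-\sqrt{7\rho}\le\frac{3\mathcal I(p)}{D}\le1+120\nu^3\rho.$$

The conclusions of Section 3.1 therefore persist when $\nu$ is bounded. We do not have a formula that is sharp uniformly in $\nu$.

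Next we minimize over the probabilities. No condition on $\nu$ is needed for this.

**Theorem 4.2.** *Fix the bounds $\sigma_1,\dots,\sigma_L$ in C2, and let $S=\sum_t\sigma_t$. Then*

$$\frac{\pi^2}{3S^2}\left\{1-17\left(\frac{\overline\sigma}{S}\right)^{1/3}\right\}\le\inf_p\mathcal I(p)\le\frac{\pi^2}{3S^2}.$$

*In particular, if C1 holds and all $\sigma_t=\sigma$, then $\sup_p\mathcal R(p)\sim3dL^2\sigma^2/\pi^2$ as $L\to\infty$.*

The upper bound comes from slicing the squared-sine density, which has the least information on an interval (see Bickel 1981).

Finally, suppose that only the pooled variance is controlled. Let $K_L$ be the largest constant such that

$$I(F)\sum_tp_t\operatorname{Var}(F_t)\ge K_L \tag{4.2}$$

for every mixture of at most $L$ scenarios with finite variance and finite information. For a given $F$, the infimum of the pooled variance is the quantization error

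$$e_L(F)=\inf_{|\mathcal A|\le L}\int\operatorname{dist}(x,\mathcal A)^2\,dF(x).$$

To see this, take $\mathcal A$ to be the set of means in one direction, and condition on the Voronoi cells of $\mathcal A$ in the other. So (4.2) is a Cramér–Rao inequality with $L$ centers in place of one, and $K_1=1$.

The case $L=2$ involves the de Gennes constant from the theory of superconductivity,

$$\Theta_0=\inf_{\xi\in\mathbb R}\ \inf\left\{\int_0^\infty\{g'^2+(x-\xi)^2g^2\}\,dx:\ g\in H^1(0,\infty),\ \int_0^\infty g^2=1\right\}.$$

Its value is $0.5901\ldots$ (Bonnaillie-Noël 2012).

**Theorem 4.3.** *(a) $K_2=\Theta_0^2$. Under C2 with $L=2$ and $\sigma_1=\sigma_2=\sigma$, we have $\mathcal I(\tfrac12,\tfrac12)=\Theta_0^2/\sigma^2$.*

*(b) $L^2K_L\to9/4$ as $L\to\infty$.*

For two equally likely scenarios, the minimax risk is thus about $2.87\,d\sigma^2$. Least squares on a known half of the sample drawn from one scenario would guarantee $2d\sigma^2$. No rule for selecting observations from unlabeled data can match that guarantee.

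In Theorems 4.2 and 4.3, Stam's inequality already gives lower bounds of the right order. The sharp constants are the new part.

## 5 Numerical examples

Both examples use a common variance bound. In both, $1-p_{t-1}/p_t$ is already nonincreasing, so it equals $c_t$.

*Example 1.* Let $p_t\propto t^a$ for a fixed $a\ge0$. Every Rényi entropy of $p$ is $\log L+O(1)$. As $L\to\infty$, formula (3.1) gives the following.

| Exponent | $D(p)$ | Does $\rho(p)\to0$? |
|---|---|---|
| $a=0$ | $=1/L$ | no |
| $0<a<1$ | $\asymp L^{-1-a}$ | no |
| $a=1$ | $\sim2(\log L)/L^2$ | yes |
| $a>1$ | $\sim a^2(a+1)/\{(a-1)L^2\}$ | yes |

For $L=1000$, the values of $1/D(p)$ at $a=0,1,2$ are $1000$, about $66{,}900$ and about $84{,}100$. Equal probabilities, as used in the experiments of Lin et al. (2014), are far from least favorable when $L$ is large.

*Example 2.* Start from $L_0$ scenarios of weight $1$. Add $k$ scenarios with weights $(j/k)^2$, $j=1,\dots,k$, and normalize. Let $k\to\infty$ with $k=o(L_0)$. Then $\rho(p)\to0$ and

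$$\sigma^2\mathcal I(p)\sim\frac{4}{3kL_0}.$$

The added scenarios have total probability tending to zero, and each original scenario still supplies about $N/L_0$ observations. Yet the effective sample size falls by a factor of order $k$.

## 6 Appendix: Proofs

We begin with some standard facts. Suppose $I(F)<\infty$. Then $f$ is continuous and vanishes at $\pm\infty$, and $\psi=\sqrt f$ belongs to $H^1(\mathbb R)$ with $4\int\psi'^2=I(F)$. The function

$$q(u)=\int_0^u(f'/f)(F^{-1}(v))\,dv$$

satisfies $q(F(x))=f(x)$, which gives (2.1).

Conversely, let $q$ be continuous and concave on $[0,1]$, positive inside and zero at both ends. Put $Q(u)=\int_{1/2}^u dv/q(v)$, and let $U$ be uniform on $(0,1)$. The law $F$ of $Q(U)$ has the absolutely continuous density $f=q\circ F$, with $f'/f=q'\circ F$ on its support. So $f$ is log-concave and (2.1) holds.

In the next two lemmas we use the notation (4.1) and rescale so that $\overline\sigma=1$. Then $p_t\le r_t\le\nu p_t$. It follows that $C(u)\le\nu u$, so $0\le c_t\le\nu$ and $\rho\le\nu$.

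**Lemma 6.1.** *For $\kappa>0$, put $D_\kappa=\sum_tp_tc_t\min(c_t,\kappa)$. Then $\mathcal I(p)\ge D_\kappa/(3+21\kappa)$.*

*Proof.* Let $F$ satisfy C2 with $I=I(F)<\infty$, and put $h_t=r_t/\sqrt{12}$.

*Step 1: each scenario forces a height.* The function $k(x)=\{3\sigma_s^2-(x-\mu_s)^2\}_+$ has integral $4\sqrt3\,\sigma_s^3$. Also

$$\int kf\ge p_s\int k\,dF_s\ge2p_s\sigma_s^2.$$

Hence $f\ge h_s$ at some point within distance $\sqrt3$ of $\mu_s$.

Let $a_t$ and $b_t$ be the first and last points where $f\ge h_t$. Then $f(a_t)=f(b_t)=h_t$ and

$$a_1\le\dots\le a_L\le b_L\le\dots\le b_1.$$

For $s\ge t$ we have $a_t-\sqrt3\le\mu_s\le b_t+\sqrt3$.

*Step 2: the mass outside $[a_t,b_t]$.* Put $m_t=F(a_t)+1-F(b_t)$. We claim that

$$m_t\le P_t+6r_t+16I. \tag{6.1}$$

Let $a=a_t-\sqrt3$. For $s\ge t$, Cantelli's inequality and Jensen's inequality give

$$F_s(a)\le\frac1{1+(\mu_s-a)^2}\le\frac2{2+(\mu_s-a)^2}\le\int\frac{2\,dF_s(x)}{1+(x-a)^2}.$$

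Since $f\le h_t$ on $(-\infty,a_t]$,

$$\sum_{s\ge t}p_sF_s(a_t)\le\sqrt3\,h_t+\int\frac{2f(x)}{1+(x-a)^2}\,dx.$$

Now $f(x)\le\frac43\psi(a)^2+4\{\psi(x)-\psi(a)\}^2$ and $\psi(a)^2\le h_t$. Hardy's inequality, applied on each side of $a$, gives

$$\int\frac{\{\psi(x)-\psi(a)\}^2}{(x-a)^2}\,dx\le4\int\psi'^2=I.$$

Therefore

$$\sum_{s\ge t}p_sF_s(a_t)\le(\sqrt3+8\pi/3)h_t+8I\le3r_t+8I.$$

The same bound holds to the right of $b_t$. The scenarios $s<t$ have total mass at most $P_t$, and (6.1) follows.

*Step 3: a test function.* Put $\tilde c_t=\min(c_t,\kappa)$ and $\tilde c_{L+1}=0$, and define

$$\varphi(x)=\sum_t(\tilde c_t-\tilde c_{t+1})\{1(x<a_t)-1(x>b_t)\}.$$

If $\tilde c_t>\tilde c_{t+1}$, then $P_t$ is a vertex or the right endpoint of $C$, so $r_t=C(P_t)$. Also $C(P_t)-C(P_{t-1})=c_tp_t$. Summation by parts gives

$$\int\varphi f'=2\sum_t(\tilde c_t-\tilde c_{t+1})h_t=\frac{D_\kappa}{\sqrt3}.$$

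In the same way, using (6.1),

$$\begin{aligned}\int\varphi^2f&=\sum_t(\tilde c_t^2-\tilde c_{t+1}^2)m_t\\&\le\sum_t\tilde c_t^2p_t+6\sum_t\tilde c_t^2c_tp_t+16\tilde c_1^2I\\&\le(1+6\kappa)D_\kappa+16\kappa^2I.\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$D_\kappa^2/3\le I\{(1+6\kappa)D_\kappa+16\kappa^2I\}.$$

Suppose $I<D_\kappa/(3+21\kappa)$. Then $16\kappa^2I<\kappa D_\kappa$, so the right side is less than $I(1+7\kappa)D_\kappa<D_\kappa^2/3$. This is a contradiction. $\Box$

**Lemma 6.2.** *With $A=10\nu$,*

$$\mathcal I(p)\le\frac13\sum_tp_t(c_t+Ac_t^2)^2. \tag{6.2}$$

*If $\nu=1$, this also holds with $A=3.2$.*

*Proof.* Define

$$H(v)=\int_0^v(C'+AC'^2),\qquad q(u)=\frac{H(2\min(u,1-u))}{\sqrt{12}}.$$

The function $H$ is concave and nondecreasing, so $q$ is concave. By (2.1), the law of $Q(U)$ has information $\frac13\int_0^1H'^2$, which is the right side of (6.2).

We partition $(0,1)$ into intervals of lengths $p_t$ and let $F_t$ be the law of $Q(U)$ given that $U$ lies in the $t$th interval. It remains to choose the intervals so that the variance bounds hold.

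*Step 1: the variance on an interval.* For a positive function $g$ on $(0,1)$, the variance of $\int_{1/2}^Udv/g(v)$ is

$$V(g)=\int_0^1\!\!\int_0^1\frac{\min(v,w)-vw}{g(v)g(w)}\,dv\,dw.$$

Put $\Gamma(g)=\{12V(g)\}^{-1/2}$. This functional is nondecreasing in $g$ and homogeneous of degree one. Since $1/(xy)$ is convex for $x,y>0$, the set $\{g:\Gamma(g)\ge1\}$ is convex. Hence $\Gamma$ is superadditive.

Let $\tau(w)=2\min(w,1-w)$. The variances of the uniform and Laplace laws give $\Gamma(1)=1$ and $\Gamma(\tau)=1/\sqrt6>0.4$. Thus

$$\Gamma(x+y\tau)\ge x+0.4y\qquad(x,y\ge0,\ x+y>0). \tag{6.3}$$

Let $g_t$ be the restriction of $\sqrt{12}\,q$ to the $t$th interval, reparametrized affinely to $(0,1)$. Then $\operatorname{Var}(F_t)=p_t^2/\Gamma(g_t)^2$. So it suffices to show that $\Gamma(g_t)\ge r_t$.

*Step 2: the partition.* Fill $(0,1)$ inward from its two ends in the order $t=1,\dots,L$, always adding the next interval at the less filled end. Let $\delta$ be the absolute difference of the two filled lengths just before step $t$. Step $t$ replaces $\delta$ by $|\delta-p_t|$, so by induction

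$$\delta\le\max_{0\le s<t}p_s\le r_{t-1}.$$

Put $v_0=P_{t-1}-\delta$. The $t$th interval is at distance at least $v_0/2$ from both ends. At relative position $w$ in it, we therefore have $2\min(u,1-u)\ge v_0+p_t\tau(w)$. By monotonicity and concavity of $H$,

$$g_t(w)\ge H(v_0)+\{H(v_0+p_t)-H(v_0)\}\tau(w).$$

Write $z=C(v_0)$ and $c=\{C(v_0+p_t)-z\}/p_t$. Since $C'\ge c$ on $(0,v_0)$, we have $H(v_0)\ge(1+Ac)z$. By Jensen's inequality, $H(v_0+p_t)-H(v_0)\ge(1+Ac)cp_t$. Then (6.3) gives

$$\Gamma(g_t)\ge(1+Ac)(z+0.4cp_t). \tag{6.4}$$

Also $P_t=v_0+p_t+\delta$, so concavity of $C$ gives

$$r_t\le C(P_t)\le z+c(p_t+\delta)\le z+2cr_t. \tag{6.5}$$

*Step 3: general $\nu$.* Take $A=10\nu$. By (6.4), (6.5) and $p_t\ge r_t/\nu$,

$$\Gamma(g_t)/r_t\ge(1+10\nu c)\{(1-2c)_++0.4c/\nu\}.$$

The right side is concave in $c$ on $[0,\frac12]$, is at least $1$ at both endpoints, and increases afterwards. So it is at least $1$ for all $c\ge0$.

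*Step 4: $\nu=1$.* Now $r_t=p_t$. Put $\theta=\delta/p_t\in[0,1]$. Then $v_0+p_t=\theta P_{t-1}+(1-\theta)P_t$, and $C(P_{t-1})\ge\delta$. By concavity,

$$z+cp_t\ge\theta\delta+(1-\theta)p_t=(1-\theta+\theta^2)p_t\ge\tfrac34p_t.$$

Combine this with (6.4), (6.5) and $z\ge0$. For $A=3.2$ we obtain

$$\Gamma(g_t)/p_t\ge(1+3.2c)\max\{1-1.6c,\ 0.75-0.6c,\ 0.4c\}.$$

The right side equals $1$, $1.08$ and $1.02$ at $c=0$, $\frac14$ and $\frac34$. It is concave between consecutive ones of these points and increases after $\frac34$. So it is at least $1$ for all $c\ge0$. $\Box$

*Proofs of Theorems 3.1 and 4.1.* Rescale so that $\overline\sigma=1$. Lemma 6.1 with $\kappa=\nu$ gives $\mathcal I(p)\ge D/(24\nu)$.

For general $\kappa$, we have $\min(c,\kappa)\ge c-c^2/(4\kappa)$. Hence

$$\frac{3\mathcal I(p)}D\ge\frac{1-\rho/(4\kappa)}{1+7\kappa}\ge1-\frac\rho{4\kappa}-7\kappa.$$

The choice $\kappa=\sqrt{\rho/28}$ gives $1-\sqrt{7\rho}$.

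Since $c_t\le\nu$, Lemma 6.2 gives

$$3\mathcal I(p)/D\le1+(2A+A^2\nu)\rho.$$

The coefficient of $\rho$ is at most $120\nu^3$ for $A=10\nu$. It is less than $17$ for $\nu=1$ and $A=3.2$. The bounds $41\nu^4D$ and $6D$ follow from $\rho\le\nu$. The statements about $\mathcal R(p)$ follow from Lemma 2.1, which is proved last. $\Box$

*Proof of Theorem 3.2.* Let $q$ be the density quantile function of $F$, and let $\widetilde q$ be its least concave majorant. On each component of $\{\widetilde q>q\}$, the derivative $\widetilde q'$ is the average of $q'$ over that component. Elsewhere the two derivatives agree almost everywhere. Hence $\int\widetilde q'^2\le I(F)$.

On the interval $\{x:0<F(x)<1\}$, define

$$\Psi(x)=\int_{1/2}^{F(x)}\frac{du}{\widetilde q(u)}.$$

Then $0\le\Psi'=q(F)/\widetilde q(F)\le1$. Let $\widetilde F_t$ be the image of $F_t$ under $\Psi$. A 1-Lipschitz map does not increase variance. The mixture $\widetilde F$ has density quantile function $\widetilde q$, so it is log-concave and has information $\int\widetilde q'^2$. $\Box$

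*Proof of Theorem 4.2.* For the upper bound, let $\ell=\sqrt{12}\,S$ and $f(x)=(2/\ell)\sin^2(\pi x/\ell)$ on $[0,\ell]$. Its information is $4\pi^2/\ell^2=\pi^2/(3S^2)$. Cut $[0,\ell]$ into intervals of lengths $\sqrt{12}\,\sigma_t$, and take the conditional laws as scenarios. These are log-concave. By scaling, it suffices to recall why a log-concave density $g$ on $[-1,1]$ has variance at most $1/3$.

Let $g_0\propto e^{bx}$ be the density on $[-1,1]$ with the same mean as $g$. The set $\{g\ge g_0\}$ is an interval, with endpoints $x_1,x_2$ say. So $\int(x-x_1)(x-x_2)(g-g_0)\le0$. By the product formula for $\sinh$,

$$\operatorname{Var}(g)\le\operatorname{Var}(g_0)=\frac{d^2}{db^2}\log\frac{\sinh b}b=\sum_{j\ge1}\frac{2(j^2\pi^2-b^2)}{(j^2\pi^2+b^2)^2}\le\frac13.$$

For the lower bound, fix $p$, rescale so that $\overline\sigma=1$, and take $\kappa=S^{-1/3}$. We may assume $17\kappa<1$. We may also assume $D_\kappa\le\pi^2/S^2$, since otherwise Lemma 6.1 gives the result directly. Put

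$$G_0=D_\kappa/\kappa,\qquad G_t=G_0+\sum_{s\le t:\ c_s\le\kappa}c_sp_s.$$

The omitted terms $c_sp_s$ sum to at most $G_0$, so $G_t\ge C(P_t)\ge p_t/\sigma_t$. It follows that $\sum_t\sigma_tG_t\ge1$ and $G_{t-1}\ge(1-\kappa)G_t$. Therefore

$$D_\kappa\ge\sum_t\frac{(G_t-G_{t-1})^2}{\sigma_tG_t}\ge4(1-\kappa)\sum_t\frac{(\sqrt{G_t}-\sqrt{G_{t-1}})^2}{\sigma_t}. \tag{6.6}$$

Let $x_t=\sigma_1+\dots+\sigma_t$ and $x_0=0$. Let $\zeta$ interpolate the points $(x_t,\sqrt{G_t}-\sqrt{G_0})$ linearly and be constant on $[S,S+1]$. The last sum in (6.6) equals $\int\zeta'^2$. Since $\zeta(0)=0$, Wirtinger's inequality gives

$$\int_0^{S+1}\zeta'^2\ge\frac{\pi^2}{4(S+1)^2}\int_0^{S+1}\zeta^2.$$

Because $\zeta$ is nondecreasing and $\sigma_t\le1$, we have $\zeta\ge\zeta(x_t)$ on $[x_{t-1}+1,x_t+1]$. By the triangle inequality and $SG_0\le\pi^2\kappa^2$,

$$\int_0^{S+1}\zeta^2\ge\sum_t\sigma_t\zeta(x_t)^2\ge(1-\pi\kappa)^2.$$

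Finally $S/(S+1)\ge1-\kappa$. Lemma 6.1 now gives

$$\mathcal I(p)\ge\frac{\pi^2}{3S^2}\cdot\frac{(1-\kappa)^3(1-\pi\kappa)^2}{1+7\kappa}\ge\frac{\pi^2}{3S^2}(1-17\kappa).\qquad\Box$$

*Proof of Theorem 4.3.* (a) After a translation, two centers are at $\pm\xi$, and the squared distance to the nearer one is $(|x|-\xi)^2$. Apply the definition of $\Theta_0$ to $\sqrt f$ on each half-line and add. This gives $I(F)/4+e_2(F)\ge\Theta_0$. Optimizing over rescalings of $F$ gives $I(F)e_2(F)\ge\Theta_0^2$.

Conversely, take $\xi$ and $g\ge0$ whose energy in the definition of $\Theta_0$ is at most $\Theta_0+\eta$. Let $f(x)=g(|x|)^2/2$, and take its two halves as equally likely scenarios. Each has variance at most $v=\int(x-\xi)^2g^2$, and

$$I(F)\,v=4v\int g'^2\le\left(v+\int g'^2\right)^2\le(\Theta_0+\eta)^2.$$

Rescale so that $v=\sigma^2$ and let $\eta\to0$. This proves both claims in (a).

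(b) For a compactly supported density, Zador's theorem states that $L^2e_L(F)\to(\int f^{1/3})^3/12$ (Graf and Luschgy 2000, Theorem 6.2). For $f=\frac34\sin^3x$ on $[0,\pi]$, this limit is $1/2$ and $I(F)=9/2$. So $\limsup L^2K_L\le9/4$.

For the reverse inequality, pass to a subsequence along which $L^2K_L$ tends to its lower limit. Choose laws $F^{(L)}$ with $I(F^{(L)})e_L(F^{(L)})\le K_L+L^{-3}$. By Theorem 3.2 and scaling, we may assume that their density quantile functions $q_L$ are concave with maximum $1$. Then $\min(u,1-u)\le q_L\le1$. Along a further subsequence, $q_L\to q$ locally uniformly on $(0,1)$. Put $Z=\int_0^1q^{-2/3}\in[1,\infty)$. We claim that

$$\liminf L^2e_L(F^{(L)})\ge Z^3/12. \tag{6.7}$$

Partition $[\eta,1-\eta]$ into intervals $U_1,\dots,U_k$. The quantile function of $F^{(L)}$ maps $U_j$ to an interval of length $\ell_j\ge|U_j|/\max_{U_j}q_L$, on which the density is at least $\min_{U_j}q_L$.

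Suppose a set $\mathcal A$ of at most $L$ points has $n_j$ points inside this interval. Adding the two endpoints to $\mathcal A$ only reduces distances, and a gap of length $y$ contributes $y^3/12$ to $\int\operatorname{dist}(x,\mathcal A)^2dx$. So the integral over the interval is at least $\ell_j^3/\{12(n_j+1)^2\}$. Since $\sum_j(n_j+1)\le L+k$, Hölder's inequality gives

$$e_L(F^{(L)})\ge\frac1{12(L+k)^2}\left(\sum_j|U_j|\frac{(\min_{U_j}q_L)^{1/3}}{\max_{U_j}q_L}\right)^3.$$

Let $L\to\infty$, then refine the partition, and then let $\eta\to0$. This proves (6.7).

By (6.7) and the upper bound on $K_L$, the integrals $\int q_L'^2$ are bounded. So the $q_L$ are equicontinuous and converge uniformly on $[0,1]$. Hence $q(0)=q(1)=0$, $\max q=1$ and $\int q'^2\le\liminf I(F^{(L)})$.

The last step is a case of the inequality of Sz.-Nagy (1941). By Cauchy–Schwarz,

$$(Z-1)\int q'^2\ge\left(\int|q'|\sqrt{q^{-2/3}-1}\right)^2\ge\left(2\int_0^1\sqrt{y^{-2/3}-1}\,dy\right)^2=4.$$

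Also $4Z^3-27(Z-1)=(Z+3)(2Z-3)^2\ge0$. Thus $Z^3\int q'^2\ge27$, and (6.7) gives $\liminf L^2K_L\ge27/12=9/4$. $\Box$

*Proof of Lemma 2.1.* By Lemmas 6.1 and 6.2, $0<\mathcal I(p)<\infty$.

For the lower bound, fix $F$ satisfying C2 with $I(F)<\infty$, and take $B>\max_t|\mu_t|$. For $b$ near zero, the models $Y=b^T(X-EX)+\varepsilon$ with $\varepsilon\sim F$ are admissible. They are differentiable in quadratic mean with information $I(F)\Sigma$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) gives

$$\liminf_NR_N(B,M)\ge E\min\{\chi_d^2/I(F),M\}.$$

Let $M\to\infty$ and optimize over $F$.

For the upper bound, fix $B$ and $0<\iota<\mathcal I(p)$. Huber's formula (Huber 1981, Section 4.4) can be written as

$$I(F)=\sup_{\varphi\in C_c^\infty}\int(2\varphi'-\varphi^2)\,dF.$$

The admissible error laws form a weakly compact set, and each integral is weakly continuous in $F$. So there are $\varphi_1,\dots,\varphi_k\in C_c^\infty$ and $\eta>0$ such that $\max_j\int(2\varphi_j'-\varphi_j^2)\,dF\ge\iota+\eta$ for every admissible $F$.

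The errors have uniformly bounded second moments. The least squares slope $\widetilde\beta$, fitted with an intercept on $n$ observations, is therefore uniformly $\sqrt n$-consistent. Write $e_i=Y_i-\widetilde\beta^TX_i$.

Using only the first $\lfloor\sqrt N\rfloor$ observations, select the $\varphi=\varphi_j$ that maximizes the sample mean of $(2\varphi_j'-\varphi_j^2)(e_i)$. These functions are bounded and Lipschitz. So, with probability tending to one uniformly, the selected function satisfies $2E\varphi'(\varepsilon)\ge\iota+E\varphi(\varepsilon)^2$. On that event,

$$E\varphi'\ge\iota/2,\qquad E\varphi^2/(E\varphi')^2\le1/\iota.$$

On the remaining $n$ observations, recompute $\widetilde\beta$ and the $e_i$. Let $\overline X$ and $\widehat\Sigma$ be the sample mean and covariance of the covariates, and set

$$\widehat\beta=\widetilde\beta+\Big\{\widehat\Sigma\sum_i\varphi'(e_i)\Big\}^{-1}\sum_i(X_i-\overline X)\varphi(e_i).$$

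Take $\widehat\beta=0$ if a required inverse does not exist. Condition on the selected function. Since $\varphi''$ is bounded and $E\|X\|^3<\infty$, Taylor's formula gives, uniformly on the event above,

$$\sqrt n(\widehat\beta-\beta)=\frac{\Sigma^{-1}}{\sqrt n\,E\varphi'}\sum_i(X_i-EX)\{\varphi(\varepsilon_i)-E\varphi\}+o_p(1).$$

The leading term $W$ satisfies $E(W^T\Sigma W)\le d/\iota$. The loss is bounded and uniformly continuous, and $n/N\to1$. Hence $\limsup_NR_N(B,M)\le d/\iota$. Let $\iota\uparrow\mathcal I(p)$. $\Box$
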